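# Distributed SignSGD With Sign Dropouts: An Exact Stability Threshold

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper determines which communication rates are safe in DROPSIGNSGD, the algorithm of Phong and Phuong in which workers and a server exchange randomly dropped signs and remember what they did not send. We treat the algorithm on an aggregation tree of any depth. Each level has a capacity, which is the largest gradient it can relay. Starting from the gradient bound, add up the relative amounts by which the smallest capacity seen so far drops from level to level. If the sum is below one, the algorithm converges on every smooth non-convex loss obeying that bound, even with overloaded quantizers and randomly inverted links. If the sum is above one, it diverges on a convex loss in one variable. As a result, sending more signs can cause divergence, and a faulty link can restore convergence. An overload by a factor of at most $e$ is safe at every depth, and $e$ is the best such constant.

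**INDEX TERMS** Error feedback, communication efficiency, network-fault tolerance, distributed SGD, stability threshold.

## I. INTRODUCTION

### A. BACKGROUND

Communication often limits the speed of distributed stochastic gradient descent (SGD). One remedy is to transmit only signs, which also limits the damage that a faulty link can do [2]. The accuracy lost in this way can be recovered by error feedback: each machine stores the part of its message that was not transmitted and adds it to the next one [3], [4].

Phong and Phuong [1] combine these ideas in DROPSIGNSGD. A worker transmits each sign with probability $\beta$, and the server does so with probability $\tilde\beta$. No magnitudes are sent. Instead, a transmitted sign removes a fixed amount from the sender's memory, namely $c$ at a worker and $\tilde c$ at the server.

Each memory is therefore a queue with a limited service rate, and the queues are in series. The experiments in [1] use $c=\tilde c$, $\beta=0.3$ and $\tilde\beta\in\{0.3,0.5,0.7\}$, so the server is never slower than a worker. This suggests a question: *how much slower than the workers may the server be?*

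Theorem 1 of [1] places no restriction on the rates, but its proof has a gap. Lemma 1 of [1] obtains $\|c\,\mathsf{sign}_\beta(p)-p\|^2\le(1-\delta)\|p\|^2$ by choosing $c$ and $\delta$ after $p$ is given. The subsequent argument needs one choice for all iterations. No choice works for all $p$, because the compressed vector is bounded.

### B. OUR CONTRIBUTIONS

Let $\omega$ bound the partial derivatives of the loss and let $\mu$ be the momentum. Suppose that each worker's message is inverted with probability $(1-\nu)/2<1/2$. We show that the answer to the question is

$$\frac{(1-\mu)c\beta}{\omega}+\frac{\tilde c\tilde\beta}{\nu c\beta}>1. \tag{1}$$

This is the two-level case of a condition $\Theta<1$ for trees of any depth, with $\Theta$ defined in (2).

- If $\Theta<1$, the mean squared gradient over $T$ iterations is $O(1/\sqrt T)$ under bounded variance, with one sample per iteration. If the noise has a bounded moment of order above two, the leading term is $O(1/\sqrt{MT})$ for $M$ workers (Theorem 1).
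- If $\Theta>1$, the iterates on a Huber loss oscillate with linearly growing amplitude. In two variables, there is one starting point from which the expected squared gradient stays above a constant for all learning rates and all iterations. Hence Theorem 1 of [1] is false as stated. At $\Theta=1$ the bound of our Theorem 1 also fails (Theorem 2).
- All rate and fault settings tested in [1] satisfy (1), whatever $\omega$ is. In general, the unsafe worker rates form an interval, and both smaller and larger rates are safe (Section V).

**TABLE 1.** Guarantees for error feedback at both the workers and the server.

| Paper | Requirement on compression | Link faults in the analysis? | Conclusion |
|---|---|---|---|
| Zheng *et al.* [5], corrected in [6] | contractive | no | convergence |
| Tang *et al.* [7] | bounded compression error | no | convergence |
| Phong-Phuong [1] | fixed scale, any rates | no | convergence claimed |
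| This paper | fixed scale, any rates and depth | yes | exact threshold |

### C. RELATED WORKS

Analyses of error feedback usually assume that the compressor is contractive or has bounded error [4]–[7]. Fixed-scale signs have neither property. Berg Thomsen *et al.* [8] obtain tight rates for contractive compressors, and exhibit cycles caused by heterogeneous data. The divergence found here occurs with identical data and exact gradients.

Wang *et al.* [9] cover one-bit and saturating quantizers on non-convex losses. Their algorithm schedules its scale and step size so that the quantizer input stays in range. Our quantizers may be overloaded at several levels at once.

The fault tolerance of majority vote is studied in [2], [10]. Those works allow stronger adversaries than our random faults, and use large mini-batches to suppress the gradient noise.

Several of our tools are borrowed. The error-corrected iterate and its momentum correction come from [4], [5]. An energy made of the loss and the $\ell_1$ norm of a single memory appears in the analysis of Lion [11]. Lemma 2 is a dissipation inequality in the sense of Willems [12], and our threshold plays a role similar to the secant criterion for cyclic systems [13]. Fluid approximations [14] and exhaustive polling [15] are classical in queueing theory, as are positive return maps in switching networks [16]. To our knowledge, the threshold and the connection between error feedback and polling are new.

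## II. MATHEMATICAL ASSUMPTIONS

Let $g_{t,i}$ be the stochastic gradient of $f:\mathbb R^d\to\mathbb R$ at worker $i$ in iteration $t$. Write $h_t=\nabla f(x_t)$, and let $\mathbf E_t$ be the expectation given the history before iteration $t$.

**Assumption 1:** The function $f$ is $L$-smooth and $f^\star=\inf f>-\infty$.

**Assumption 2:** Given the history, the $g_{t,i}$ are independent, $\mathbf E_t[g_{t,i}]=h_t$, and $\mathbf E_t\|g_{t,i}-h_t\|^\alpha\le\sigma^\alpha$ for a fixed $\alpha\in[2,3]$.

**Assumption 3:** For all $x$, $\|\nabla f(x)\|_\infty\le\omega$.

**Assumption 4:** The message of worker $i$ is multiplied in transit by $\phi_{t,i}\in\{-1,1\}$, with mean $\nu\in(0,1]$. These signs are drawn afresh in each iteration, independently of the gradients and dropouts. Either they are independent across workers, or the inverted links form a uniformly random set of fixed size.

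With $\alpha=2$, Assumptions 1–3 are those of [1], except that the gradient bound is coordinatewise and holds at every point. The fixed-size option in Assumption 4 models the sign-inversion experiments of [1]. Under either option, the covariance matrix of $(\phi_{t,i})_i$ has norm at most $2(1-\nu^2)$.

Throughout, $C$ denotes a positive constant that may change from line to line. It may depend on $d,L,\sigma,\alpha,\omega,\nu$ and on all parameters of the algorithm, including $M$, except for $\eta$, $T$ and $x_0$.

## III. THE ALGORITHM AND ITS CONVERGENCE BELOW THE THRESHOLD

Consider a tree with levels $1,\dots,k$, where $k\ge2$. Level 1 consists of the $M$ workers, and level $k$ is the server, denoted by $*$. Nodes of the same level $j$ have equally many children and share parameters $c_j>0$ and $\beta_j\in(0,1]$. A parameter indexed by a node means that of its level. The map $\mathsf{sign}_\beta$ keeps each sign independently with probability $\beta$ and otherwise returns 0.

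> **Algorithm 1** DROPSIGNSGD on a Tree
>
> **Input:** $x_0$, learning rate $\eta>0$, momentum $\mu\in[0,1)$
>
> **Initialize:** $m_{-1,i}=0$ and $e_{0,v}=0$
>
> **for** $t=0,1,\dots$, visiting the nodes $v$ from level 1 upward:
>
> 1. If $v$ is a worker, set $m_{t,v}=\mu m_{t-1,v}+g_{t,v}$ and $p_{t,v}=\mu m_{t,v}+g_{t,v}+e_{t,v}$.
> 2. Otherwise, set $p_{t,v}=\operatorname{avg}_w(c_w\phi_{t,w}\Delta_{t,w})+e_{t,v}$. The average is over the children of $v$, and $\phi_{t,w}=1$ unless $w$ is a worker.
> 3. Send $\Delta_{t,v}=\mathsf{sign}_{\beta_v}(p_{t,v})$ and set $e_{t+1,v}=p_{t,v}-c_v\Delta_{t,v}$.
> 4. After the server has sent, set $x_{t+1}=x_t-\eta\Delta_{t,*}$.

For $k=2$ this is the algorithm of [1] with constant parameters. Define the *capacities* and the effective learning rate by

$$a_1=(1-\mu)c_1\beta_1,\qquad a_j=\frac{(1-\mu)c_j\beta_j}{\nu}\quad(j\ge2),\qquad \gamma=\frac{\eta\beta_k}{a_k}.$$

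Let $\omega=b_0>b_1>\dots>b_n$ be the successive strict record minima of the sequence $\omega,a_1,\dots,a_k$, where $n=0$ is allowed. Put

$$\lambda_l=1-\frac{b_l}{b_{l-1}},\qquad \Theta=\sum_{l=1}^n\lambda_l,\qquad b=b_n,\qquad \kappa=\frac{(1-\Theta)b}{\omega}. \tag{2}$$

### A. THE IDEAL TREE

We first study one coordinate without noise, in continuous time $\tau$. Let $h(\tau)\in[-\omega,\omega]$ be piecewise constant. Each node has a backlog $u_v$ and an outflow $s_v\in[-a_v,a_v]$ satisfying

$$\dot u_v=\mathrm{in}_v-s_v,\qquad s_v=a_v\operatorname{sign}(u_v)\ \text{ whenever }u_v\ne0. \tag{3}$$

Here $\mathrm{in}_v=h$ for a worker and $\mathrm{in}_v=\operatorname{avg}_w s_w$ otherwise.

A solution is built level by level. Under constant inflow, $u_v$ moves linearly until it meets zero. It then stays there if $|\mathrm{in}_v|\le a_v$, and leaves in the direction of the inflow otherwise. Thus backlogs are piecewise linear. Statements about derivatives and flows below exclude the breakpoints, which are locally finite. Define

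$$\|u\|_\circ=\sum_v\bigl(k+1-\operatorname{level}(v)\bigr)|u_v|.$$

**Lemma 1 (Contraction):** Two solutions with the same $h$ satisfy

$$\frac{d}{d\tau}\|u-u'\|_\circ\le-\sum_v|s_v-s'_v|.$$

In particular, solutions are unique. While $|h|\le b/2$ and $u\ne0$, the norm $\|u\|_\circ$ decreases at rate at least $b/2$.

*Proof:* If $u_v>u'_v$, then $u_v>0$ or $u'_v<0$, so $s_v\ge s'_v$. Hence

$$\frac d{d\tau}|u_v-u'_v|\le|\mathrm{in}_v-\mathrm{in}'_v|-|s_v-s'_v|.$$

On an interval where $u_v=u'_v$, both sides vanish. The first term on the right is at most $\sum_w|s_w-s'_w|$, and each child weighs one more than its parent. Summing with the weights proves the first claim.

For the last claim, compare with the solution $u'=0$, $s'_v=h$. A node with $u_v\neq0$ has $|s_v|=a_v\ge b$. ■

**Lemma 2 (Energy Inequality):** Suppose that $\Theta<1$. There is a function $W\ge0$, with $W(0)=0$ and $2\omega$-Lipschitz for $\|\cdot\|_\circ$, such that every solution of (3) satisfies

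$$\int_{\tau_0}^{\tau_1}hs_*\ge W(u(\tau_1))-W(u(\tau_0))+\frac\kappa2\int_{\tau_0}^{\tau_1}\Bigl(h^2+\frac{b^2}4\mathbf 1\{u\ne0\}\Bigr).$$

*Proof:* Consider first the *chain* formed by the record levels:

$$\dot q_l=b_{l-1}r_{l-1}-b_lr_l\quad(1\le l\le n),\qquad r_0=h/\omega, \tag{4}$$

where $|r_l|\le1$, and $r_l=\operatorname{sign}(q_l)$ whenever $q_l\ne0$. Let $\iota q$ be the tree state with backlog $q_l$ at every node of the $l$-th record level, and zero elsewhere. The other levels have enough capacity to pass on their inflow. Therefore $\iota q$ solves (3), with flows $s'_v$ and $s'_*=br_n$.

We claim that

$$\frac1{b_{l-1}}\frac{d|q_l|}{d\tau}\le\lambda_l-|r_l-r_{l-1}|. \tag{5}$$

If $q_l\ne0$, the left side is $\lambda_l-(1-r_{l-1}r_l)$ and equality holds. If $q_l=0$ on an interval, then $r_{l-1}=(1-\lambda_l)r_l$, so the right side is non-negative. This proves (5).

In the latter case $|r_{l-1}|<1$, which forces $q_{l-1}=0$ when $l\ge2$. Hence $q\ne0$ implies $q_n\ne0$, and then

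$$\sum_l|r_l-r_{l-1}|\ge|r_n-r_0|=1-r_0r_n.$$

Set $W_0(q)=\omega b\sum_l|q_l|/b_{l-1}$. For $q\ne0$, summing (5) gives

$$\dot W_0\le\omega b(\Theta-1+r_0r_n)=hs'_*-\kappa\omega^2.$$

For $q=0$, every flow equals $h$ and $\dot W_0=hs'_*-h^2$. Let $F=\max\{|h|,\max_v|s'_v|\}\le\omega$. Since $\kappa\le1$, both cases give $\dot W_0\le hs'_*-\kappa F^2$.

For a general state, define

$$W(u)=\min_q\{W_0(q)+2\omega\|u-\iota q\|_\circ\}.$$

This function is non-negative, vanishes at zero and is $2\omega$-Lipschitz. Start the chain at time $\tau_0$ from a minimizer for $u(\tau_0)$, and put $G=\sum_v|s_v-s'_v|$. By Lemma 1,

$$W(u(\tau_1))-W(u(\tau_0))\le\int(hs'_*-\kappa F^2-2\omega G)\le\int(hs_*-\kappa F^2-\omega G).$$

If $u\ne0$, some $|s_v|$ is at least $b$, so $F\ge b/2$ or $G\ge b/2$. In either case $\kappa F^2/2+\omega G\ge\kappa b^2/8$. Finally, $\kappa F^2/2\ge\kappa h^2/2$ always. ■

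### B. COMPARISON WITH ALGORITHM 1

Define the actual backlogs by $U_{t,i}=(1-\mu)e_{t,i}+\mu^2m_{t-1,i}$ at workers and $U_{t,v}=(1-\mu)e_{t,v}/\nu$ elsewhere. Put

$$O_{t,v}=(a_v/\beta_v)\Delta_{t,v},\qquad S_{t,v}=a_v\operatorname{sign}(p_{t,v}).$$

The identity $(1-\mu)(\mu m_{t,i}+g_{t,i})=g_{t,i}-\mu^2(m_{t,i}-m_{t-1,i})$ and Algorithm 1 give, for workers and other nodes respectively,

$$U_{t+1,i}=U_{t,i}+g_{t,i}-O_{t,i},\qquad U_{t+1,v}=U_{t,v}+\operatorname{avg}_w\hat O_{t,w}-O_{t,v}. \tag{6}$$

Here $\hat O_{t,w}=\phi_{t,w}O_{t,w}/\nu$ if $w$ is a worker, and $\hat O_{t,w}=O_{t,w}$ otherwise. Consequently,

$$U_{t+1,v}-U_{t,v}=I_{t,v}-S_{t,v}+X_v(t+1)-X_v(t), \tag{7}$$

where $I_{t,v}$ is $h_t$ at a worker and $\operatorname{avg}_wS_{t,w}$ elsewhere. Each $X_v$ is a martingale with increments bounded in $L^\alpha$. So is $X_{\rm out}(t)=\sum_{t'<t}(O_{t',*}-S_{t',*})$.

Fix one coordinate and write $Y_t=\|U_t\|_\circ$. For an interval $J=[t_0,t_1]$ with integer endpoints, define the *defect*

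$$D_J=1+\sum_i\max_{t\in J}(|g_{t,i}|+|m_{t,i}|)+\sum_X\max_{t,t'\in J}|X(t)-X(t')|,$$

where $X$ ranges over the martingales just introduced.

**Lemma 3 (Tracking):** Run (3) from $u(t_0)=U_{t_0}$ with $h(\tau)=h_{\lfloor\tau\rfloor}$. For all integers $t\in J$,

$$\|U_t-u(t)\|_\circ+\Bigl|\sum_{t'=t_0}^{t-1}S_{t',*}-\int_{t_0}^ts_*\Bigr|\le CD_J.$$

The proof is in the Appendix. Together with Lemma 1, it shows that if $|h_t|\le b/2$ for $t_0\le t<t_1$, then

$$Y_t\le\bigl(Y_{t_0}-b(t-t_0)/2\bigr)_++CD_J\qquad(t\in J). \tag{8}$$

### C. THE CONVERGENCE THEOREM

The usual error-corrected iterate is useful only when the backlogs are small. We apply it to the coordinates where they are small, and apply Lemma 2 to the others.

**Theorem 1 (Convergence):** Suppose that Assumptions 1–4 hold and $\Theta<1$. Let $\bar\sigma^2=\sigma^2+2(1-\nu^2)a_1^2d/(\nu^2\beta_1)$. For all $x_0$, $\eta>0$ and $T\ge1$,

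$$\frac1T\sum_{t<T}\mathbf E\|\nabla f(x_t)\|^2\le\frac{8(f(x_0)-f^\star)}{\kappa\gamma T}+\frac{4L\gamma\bar\sigma^2}{\kappa M}+C\Bigl(\eta^{\alpha/2}+\frac1T\Bigr).$$

With $\gamma=\sqrt{M/T}$, the first two terms are $O(1/\sqrt{MT})$. For fixed $M$, the last is $O(T^{-\alpha/4})$, which is of lower order when $\alpha>2$.

*Proof of Theorem 1:* Fix a small $\varepsilon>0$. Constants $C$ do not depend on $\varepsilon$, while constants $C_\varepsilon$ may. The left side is at most $d\omega^2$, so by enlarging the final constant we may assume that $\eta$ is small in terms of $\varepsilon$.

Divide time into blocks of length $N=\lfloor\varepsilon/\gamma\rfloor$. Since $\|h_{t+1}-h_t\|\le L\eta\sqrt d$, each coordinate of $h_t$ has total variation at most $C\varepsilon\le b/8$ in a block.

Call a coordinate *quiet* in a block if $|h_t|\le b/4$ and $Y_t\le\varepsilon N$ at the start of the block. Otherwise call it *busy*. Inequality (8) holds throughout a quiet block. We write $D$ for the defect of a given coordinate over a given block.

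*Step 1: busy coordinates.* Apply Lemma 2 to the ideal solution of Lemma 3. Replacing $s_*$ by $S_{t,*}$ costs at most $CD$, by summation by parts and the bounded variation of $h_t$. Replacing $u$ by $U$ inside $W$ also costs at most $CD$.

If $|h_t|>b/4$ at the start, then

$$\sum_th_t^2\ge b^2N/64. \tag{9}$$

Otherwise $\|u\|_\circ>\varepsilon N$ at the start. This norm changes at a bounded rate, so $u\ne0$ for a time at least $\varepsilon N/C$. In both cases,

$$\sum_th_tS_{t,*}\ge W(U_{\rm end})-W(U_{\rm start})+\frac\kappa4\sum_th_t^2+\frac{\varepsilon N}C-CD. \tag{10}$$

*Step 2: descent within a block.* Let $B_t\in\mathbb R^d$ be the sum, over the levels, of the average backlog of each level. In each coordinate $|B_t|\le Y_t$. By (6), $B_{t+1}=B_t+h_t+\zeta_t-O_{t,*}$, where

$$\zeta_t=\frac1M\sum_i\Bigl(g_{t,i}-h_t+\bigl(\phi_{t,i}/\nu-1\bigr)O_{t,i}\Bigr).$$

Assumptions 2 and 4, with $\mathbf E_t\|O_{t,i}\|^2\le a_1^2d/\beta_1$, give $\mathbf E_t\zeta_t=0$ and $\mathbf E_t\|\zeta_t\|^2\le\bar\sigma^2/M$.

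Let $P$ project onto the quiet coordinates of the block, let $P^\perp$ project onto the busy ones, and let $d_b$ be the number of busy ones. All three are known at the start of the block. Since $x_{t+1}=x_t-\gamma O_{t,*}$, the iterate $z_t=x_t-\gamma PB_t$ satisfies

$$z_{t+1}=z_t-\gamma\bigl(P(h_t+\zeta_t)+P^\perp O_{t,*}\bigr).$$

Smoothness and $\|\nabla f(z_t)-h_t\|\le L\gamma\|PB_t\|$ yield

$$\begin{aligned}
\frac{\mathbf E_tf(z_{t+1})-f(z_t)}\gamma
&\le-\|Ph_t\|^2-\mathbf E_t\langle P^\perp h_t,S_{t,*}\rangle+L\gamma\|PB_t\|\bigl(\|Ph_t\|+a_k\sqrt{d_b}\bigr)\\
&\quad+\frac{L\gamma}2\Bigl(\|Ph_t\|^2+\frac{\bar\sigma^2}M+Cd_b\Bigr)\\
&\le-\frac12\|Ph_t\|^2-\mathbf E_t\langle P^\perp h_t,S_{t,*}\rangle+2\varepsilon^2d_b+\frac{C\|PB_t\|^2}{N^2}+\frac{L\gamma\bar\sigma^2}{2M}.
\end{aligned}$$

The last step uses Young's inequality, $\gamma/\varepsilon\le1/N$, $L\gamma\le1/2$ and $C\gamma\le\varepsilon^2$.

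Define $\Phi_t=f(z_t)/\gamma+\sum_{\rm busy}W(U_t)$. Sum over the block and use (10). For small $\varepsilon$, each busy coordinate leaves the remainder

$$2\varepsilon^2N+CD-\varepsilon N/C\le CD\,\mathbf 1\{D>\varepsilon^2N\}.$$

Call a cost *negligible* if its expectation is at most $C_\varepsilon N^{1-\alpha/2}$ per block. By Lemma 6 in the Appendix, this remainder is negligible. Thus

$$\mathbf E[\Phi_{\rm end}-\Phi_{\rm start}]\le-\frac\kappa4\sum_t\mathbf E\|h_t\|^2+\frac{NL\gamma\bar\sigma^2}{2M}+C_\varepsilon N^{1-\alpha/2}+\frac C{N^2}\sum_t\mathbf E\|PB_t\|^2. \tag{11}$$

*Step 3: joining the blocks.* It remains to bound the last term of (11) and the jumps of $\Phi$ when $P$ changes. By Assumption 3 and Lemma 2, a coordinate that changes status at time $t$ contributes at most $3\omega Y_t$ to the jump. We treat each coordinate separately.

Suppose that a quiet block is the first block or follows another quiet block. For $\varepsilon\le b/4$, the event of Lemma 7 then occurs at each of its iterations: look back to time 0 or to the start of the preceding block. The contribution of such blocks to the last term of (11) is therefore negligible.

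Every other cost belongs to a maximal run of busy blocks. Let $Y_{\rm in}$ be the value of $Y_t$ at the start of the run. The entry jump is at most $3\omega Y_{\rm in}$, and the exit jump is at most $3\omega\varepsilon N$. In the quiet block after the run, (8) gives $Y_t\le\varepsilon N+CD$. That block therefore contributes at most

$$C\varepsilon^2N+\frac CND^2\,\mathbf 1\{D>\varepsilon N\}$$

to the last term of (11). The second summand is negligible by Lemma 6. The remaining cost of the run is at most $C(Y_{\rm in}+\varepsilon N)$, and there are two cases.

- If $Y_{\rm in}\le\varepsilon N$, the run starts with $|h_t|>b/4$. By (9), for small $\varepsilon$ the cost is at most $(\kappa/8)\sum_th_t^2$, summed over the first block of the run.
- If $Y_{\rm in}>\varepsilon N$, the run follows a quiet block, with defect $D$ say. By (8), $Y_{\rm in}\le CD$. The cost is at most $CD\,\mathbf 1\{D>\varepsilon N/C\}$, which is negligible.

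Sum over $K=\lceil T/N\rceil$ blocks. Since $\Phi_0=f(x_0)/\gamma$ and $\Phi\ge f^\star/\gamma$,

$$\frac\kappa8\sum_{t<KN}\mathbf E\|h_t\|^2\le\frac{f(x_0)-f^\star}\gamma+KN\Bigl(\frac{L\gamma\bar\sigma^2}{2M}+C_\varepsilon N^{-\alpha/2}\Bigr).$$

The theorem follows from $T\le KN\le T+N$ and $\varepsilon/(2\gamma)\le N\le\varepsilon/\gamma$. ■

## IV. DIVERGENCE ABOVE THE THRESHOLD

Let $\psi$ be the Huber loss, given by $\psi(0)=0$ and $\psi'(x)=\max\{-\omega,\min\{\omega,Lx\}\}$ with $L>0$. It is convex and satisfies Assumptions 1 and 3. Away from zero its gradient is $\omega\operatorname{sign}(x)$. We therefore add a position $y$ to the chain (4):

$$\dot y=-r_n,\qquad y(0)=1,\qquad q(0)=0. \tag{12}$$

Define the *loads* $\xi_0=|y|$ and $\xi_l=|q_l|/b_{l-1}$ for $1\le l\le n$.

**Lemma 4 (The Polling Orbit):** Let $\Theta\ge1$ and $r_0=\operatorname{sign}(y)$. Then the total load is

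$$H(\tau)=1+(\Theta-1)\tau.$$

The zeros $1=\tau_0<\tau_1<\cdots$ of $y$ satisfy

$$H(\tau_i)/C\le\tau_{i+1}-\tau_i\le CH(\tau_i),\qquad \xi_1(\tau_i)\ge H(\tau_i)/C.$$

The gap $\tau_{i+1}-\tau_i$ and the loads at $\tau_{i+1}$ are fixed linear functions of the loads at $\tau_i$, with non-negative coefficients.

*Proof:* Say that queue $l\ge1$ is *served* when $r_l=-r_{l-1}$, and that queue 0 is served when $r_0=r_n$. With $\lambda_0=1$, equations (4) and (12) become

$$\dot\xi_l=\lambda_l-2\cdot\mathbf 1\{l\text{ is served}\}\qquad(0\le l\le n).$$

Initially every $r_l$ equals 1, so only queue 0 is served. When the served queue $l$ empties, its variable crosses zero; for $l\ge1$ this is because $b_{l-1}>b_l$. Then $r_l$ flips, and service passes to queue $l+1$ modulo $n+1$. Exactly one queue is served at a time, so $\dot H=(1+\Theta)-2$.

Emptying queue $l$ takes time $\xi_l/(2-\lambda_l)$, during which the other loads grow at fixed positive rates. This gives the linearity claim and the bounds on the gap. At $\tau_i$, queue 0 is empty and queue 1 has waited at least as long as any other. Hence $\xi_1/\lambda_1\ge\xi_l/\lambda_l\ge\xi_l$ for all $l$. ■

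For $\Theta>1$, Lemma 4 gives

$$1+1/C\le\tau_{i+1}/\tau_i\le C. \tag{13}$$

The next lemma, proved in the Appendix, shows that the orbit survives errors near $y=0$.

**Lemma 5 (Robustness):** Let $(y,q)$ solve (4) and (12). Suppose that $r_0=\operatorname{sign}(y)$ outside the set $\mathcal N=\{\tau:|y(\tau)|\le\rho(1+\tau)^{2/3}\}$.

1. If $\Theta>1$ and $\rho$ is small, then $\mathcal N$ is covered by intervals $J_i\subset[(1-C\rho)\tau_i,(1+C\rho)\tau_i]$ of length at most $C\rho\tau_i^{2/3}$. Between $J_i$ and $J_{i+1}$, $|y|$ reaches $\tau_i/C$.
2. If $\Theta=1$ and $\Lambda$ is fixed, the measure of $\mathcal N\cap[0,\Lambda]$ tends to zero with $\rho$, uniformly over such solutions.

**Theorem 2 (Sharpness):** Allow any gradient noise satisfying Assumption 2, including zero noise, and let Assumption 4 hold.

1. Let $\Theta>1$ and $f=\psi$. For every $\delta>0$ there is an $R\ge1$ with the following property. For all $\eta>0$ and $x_0\ge R(1+\eta)$, with probability at least $1-\delta$,
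$$\limsup_{t\to\infty}\frac{|x_t|}t>0\qquad\text{and}\qquad\frac1T\sum_{t<T}f'(x_t)^2\to\omega^2.$$
2. Let $\Theta>1$ and $f(x)=\psi(x^{(1)})+\psi(x^{(2)})$. There is an $x_0\in\mathbb R^2$ such that
$$\inf_{\eta>0}\ \inf_{t\ge0}\ \mathbf E\|\nabla f(x_t)\|^2>0.$$
3. Let $\Theta=1$ and $f=\psi$. There is no constant $A$ such that, for all $x_0$, $T$ and $\eta\le1$,
$$\frac1T\sum_{t<T}\mathbf E[f'(x_t)^2]\le A\Bigl(\frac{f(x_0)-f^\star}{\eta T}+\eta+\frac1T\Bigr).$$

*Proof of Theorem 2:* Consider one coordinate with $x_0\ge R(1+\eta)$, and put $T_0=x_0/(\gamma b)$. Since $\gamma b\le\eta$, we have $T_0\ge R$. By Lemma 6 and Markov's inequality, the event

$$\mathcal E=\bigl\{D_{[0,\lfloor2^iT_0\rfloor]}\le(2^iT_0)^{2/3}\text{ for all }i\ge0\bigr\}$$

has probability at least $1-CT_0^{-1/3}$.

Run the ideal tree from zero, driven by the actual gradients $h_t$. By uniqueness it is the embedded chain (4), so $s_*=br_n$. Divide time and backlogs by $T_0$, and define $y$ by (12). We have

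$$x_t=x_0-\gamma\sum_{t'<t}S_{t',*}-\gamma X_{\rm out}(t).$$

Hence Lemma 3 gives, on $\mathcal E$,

$$\bigl|x_{\lfloor T_0\tau\rfloor}/x_0-y(\tau)\bigr|\le CT_0^{-1/3}(1+\tau)^{2/3}. \tag{14}$$

Since $\psi'(x)=\omega\operatorname{sign}(x)$ for $|x|\ge\omega/L$, Lemma 5 applies on $\mathcal E$ with

$$\rho=\frac\omega{Lx_0}+CT_0^{-1/3}\le CR^{-1/3}.$$

*Part 1.* Take $R$ large. By (13) and Lemma 5, $\mathcal N$ has density zero and $\limsup|y(\tau)|/\tau>0$. Outside $\mathcal N$ the gradient has magnitude $\omega$. Both claims follow, using (14).

*Part 2.* By (13), there is an irrational $\chi$ with $1<\chi<\inf_i\tau_{i+1}/\tau_i$. Let $x_0=(2R,2\chi R)$.

First let $\eta\le1$, and let $T_0$ refer to the first coordinate. For large $R$, the events $\mathcal E$ of both coordinates hold together with probability at least $1/2$. The first partial derivative then has magnitude $\omega$ unless $t/T_0$ is within a factor $1\pm C\rho$ of some $\tau_i$. The second has magnitude $\omega$ unless $t/T_0$ is within that factor of some $\chi\tau_i$. These two sets of times are disjoint for large $R$. Thus $\mathbf E\|\nabla f(x_t)\|^2\ge\omega^2/2$ for every $t$.

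Now let $\eta>1$. Every iterate has the form $x_0-\eta z$ with $z\in\mathbb Z^2$. If its norm is at most 1, then $\|z\|\le\|x_0\|+1$. There are finitely many such $z$, and $x_0$ lies in none of the sets $\mathbb Rz$ because $\chi$ is irrational. Hence $\|x_t\|$, and with it $\|\nabla f(x_t)\|$, has a positive lower bound independent of $\eta$ and $t$.

*Part 3.* Fix $\Lambda\ge1$, take $x_0=1/\eta$ and $T=\lfloor\Lambda T_0\rfloor$, and let $\eta\to0$. Then $\rho\to0$ and $\Pr(\mathcal E)\to1$. By Lemma 5 the left side tends to $\omega^2$. Since $f(x_0)\le\omega x_0$, the right side has upper limit at most $A\omega/\Lambda$. Taking $\Lambda>A/\omega$ gives a contradiction. ■

## V. CONSEQUENCES FOR COMMUNICATION AND FAULTS

### A. WORKER AND SERVER RATES

**Corollary 1:** For $k=2$, the condition $\Theta<1$ is equivalent to (1).

*Proof:* Inequality (1) reads $a_1/\omega+a_2/a_1>1$. If $\omega>a_1>a_2$, then $\Theta=2-a_1/\omega-a_2/a_1$. Otherwise $n\le1$, so $\Theta<1$, and one of the two positive ratios is at least 1. ■

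The algorithm is therefore safe for every gradient bound exactly when $\tilde c\tilde\beta\ge\nu c\beta$. The settings of [1] satisfy this. Any other pair of rates can be made safe without extra bits by choosing $\tilde c\ge c\beta/\tilde\beta$.

On the other hand, take $c=\tilde c$, $\mu=0$, $\nu=1$, $\beta=1$, $\tilde\beta=1/2$ and $\omega=3c$. Then $\Theta=7/6$, and part 2 of Theorem 2 contradicts Theorem 1 of [1].

### B. THE EFFECT OF SIGN INVERSION

Random inversions reduce the mean flow into the server by the factor $\nu$. They add variance, but they enlarge the stable region. Table 2 gives an example in which (1) reads $\beta+0.21/(\nu\beta)>1$.

**TABLE 2.** Worst-case behavior for $M=7$, $c=\tilde c$, $\omega=(1-\mu)c$ and $\tilde\beta=0.21$.

| Inverted links per iteration | $\beta<0.3$ | $0.3<\beta<0.7$ | $\beta>0.7$ |
|---|---|---|---|
| 0 | converges | diverges | converges |
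| 1, 2 or 3 | converges | converges | converges |

### C. TOLERANCE OF OVERLOAD

**Corollary 2:** If $\omega/\min_ja_j<(k/(k-1))^k$, then $\Theta<1$. No larger constant has this property.

*Proof:* Pad the $n$ ratios $b_l/b_{l-1}$ with $k-n$ ones. The inequality of arithmetic and geometric means gives $\Theta\le k(1-(b/\omega)^{1/k})$. Equality holds when $\omega,a_1,\dots,a_k$ decrease geometrically. ■

The constant is 4 for DROPSIGNSGD and decreases to $e$ as the depth grows.

## VI. CONCLUSION

Whether fixed-scale error feedback is stable on a tree is decided by the single number $\Theta$. A convex loss in one variable is the worst case among all smooth losses in all dimensions.

We have not optimized the remainder constant in Theorem 1, which depends on $M$ and $d$, and we prove the linear speedup only for $\alpha>2$. At $\Theta=1$ we exclude the rate bound, but not slower convergence. Heterogeneous data and adaptively chosen faults are not covered.

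## APPENDIX: AUXILIARY LEMMAS

**Lemma 6:** Let $J$ have length at most $N$, where $N\ge1$. Then $\mathbf E[D_J^\alpha]\le CN^{\alpha/2}$. Consequently, for $\delta>0$ and $\theta\in\{1,2\}$,

$$\mathbf E\bigl[D_J^\theta\,\mathbf 1\{D_J\ge\delta N\}\bigr]\le C\delta^{\theta-\alpha}N^{\theta-\alpha/2}.$$

*Proof:* For a martingale $X$ started at zero with increments $d_t$, the inequalities of Doob and Burkholder [17] give $\mathbf E\max_t|X(t)|^\alpha\le C\,\mathbf E(\sum_td_t^2)^{\alpha/2}$. For $N$ increments bounded in $L^\alpha$, this is at most $CN^{\alpha/2}$.

The variables $g_{t,i}$ are bounded in $L^\alpha$, and so are their geometric sums $m_{t,i}$. Bounding a maximum by a sum shows that their maxima over $J$ have $\alpha$-th moment at most $CN$. The last claim follows from $D^\theta\mathbf 1\{D\ge\delta N\}\le D^\alpha(\delta N)^{\theta-\alpha}$. ■

**Lemma 7:** Fix a coordinate and a time $t$. Let $\mathcal A$ be the event that, for some integer $0\le\ell\le\min\{t,2N\}$, we have $Y_{t-\ell}\le b\ell/4$ and $|h_{t'}|\le b/2$ for $t-\ell\le t'<t$. Then $\mathbf E[Y_t^2\mathbf 1_{\mathcal A}]\le CN^{2-\alpha/2}$.

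*Proof:* Take the least such $\ell$. If $\ell=0$, then $Y_t=0$. Otherwise let $J=[t-\ell,t]$. By (8), $Y_{t'}\le CD_J$ for $t-\ell/2\le t'\le t$. Minimality gives $Y_{t-\lfloor\ell/2\rfloor}>b\lfloor\ell/2\rfloor/4$. Since $D_J\ge1$, it follows that $\ell\le CD_J$.

Round $\ell$ up to a power of two, and let $D_i$ be the defect of $[(t-2^i)_+,t]$. The defect increases with the interval, so

$$Y_t^2\mathbf 1_{\mathcal A}\le C\sum_{i\ge0:\,2^i\le4N}D_i^2\,\mathbf 1\{D_i\ge2^i/C\}.$$

By Lemma 6, the expectation is at most $C\sum_i2^{i(2-\alpha/2)}\le CN^{2-\alpha/2}$. ■

## PROOF OF LEMMA 3

Interpolate $U_v$ and $X_v$ linearly, and set $S_v(\tau)=S_{\lfloor\tau\rfloor,v}$. At a worker,

$$(1-\mu)p_{t,i}=U_{t,i}+g_{t,i}-\mu^2m_{t,i}.$$

At any other node, $(1-\mu)p_{t,v}/\nu$ differs from $U_{t,v}$ by a bounded amount. By (6), a positive multiple of $p_{\lfloor\tau\rfloor,v}$ is therefore within $CD_J$ of $U_v(\tau)$. Hence $S_v=a_v\operatorname{sign}(U_v)$ whenever $|U_v|>CD_J$.

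Put $Z_v(\tau)=\int_{t_0}^\tau(S_v-s_v)$. Subtracting (3) from (7) gives

$$U_v-u_v=V_v-Z_v,\qquad V_v=X_v-X_v(t_0)+\operatorname{avg}_wZ_w,$$

where the average is absent at a worker.

We show by induction on the level that $|Z_v|\le CD_J$. Given this for the children of $v$, choose $K=CD_J$ to exceed both $\sup_J|V_v|$ and the sign threshold above. If $Z_v>2K$, then $u_v-U_v>K$, so $u_v>0$ or $U_v<-K$. In either case $S_v\le s_v$, and $Z_v$ cannot increase.

Since $Z_v(t_0)=0$, we obtain $Z_v\le2K$. Symmetrically $Z_v\ge-2K$, and so $|U_v-u_v|\le3K$. Summing over the nodes proves the lemma. ■

## PROOF OF LEMMA 5

Let $H$ and $\tau_i$ refer to the orbit of Lemma 4. A *kicked orbit* follows the same dynamics, except that at its $i$-th zero $\tau'_i$ the load $\xi_1$ is multiplied by $1+\varepsilon_i$. Suppose that the kicks so far satisfy $\sum|\varepsilon_i|\le\delta\le1/2$. The linear maps of Lemma 4 have non-negative coefficients. Therefore, up to the next zero, the zeros, their gaps and the loads at the zeros are between $1-\delta$ and $1+2\delta$ times their unperturbed values.

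Put $K_i=C_0\rho\tau_i^{2/3}$. Since $\tau_{i+1}\le C\tau_i$, we can fix $C_0$ so that $K_i>\rho(1+2\tau_{i+1})^{2/3}$. Let $J_i=[\tau'_i-K_i,\tau'_i+K_i]$.

We construct kicks with $|\varepsilon_i|\le CK_i/H(\tau_i)$, by induction on $i$, such that $(y,q)$ equals the kicked orbit except for the value of $q_1$ inside the $J_i$. Suppose first that $\Theta>1$. By (13),

$$\sum_iK_i/H(\tau_i)\le C\rho\sum_i\tau_i^{-1/3}\le C\rho.$$

For small $\rho$, we thus have $\delta\le C\rho\le1/2$ throughout the induction. The $J_i$ are disjoint, because both gaps adjacent to $\tau'_i$ are at least $H(\tau_i)/C$.

On a kicked orbit, $|y(\tau)|$ is the distance from $\tau$ to the nearest zero. Between $J_i$ and $J_{i+1}$ it is at least $K_i>\rho(1+\tau)^{2/3}$, and the same holds before $J_0$ with $i=0$. On these stretches, a solution that agrees with the kicked orbit has $r_0=\operatorname{sign}(y)$, and so continues to agree with it.

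On entering $J_i$, we have $\xi_1\ge H(\tau_i)/C-K_i>4K_i$ for small $\rho$. Whatever $r_0$ is, $|\dot\xi_1|\le2$, so $q_1$ keeps its sign throughout $J_i$. The values of $r_0$ on $J_i$ therefore have no effect there on $r_1$, on $q_2,\dots,q_n$, or on $y$. Compared with $r_0=\operatorname{sign}(y)$, they change the final value of $\xi_1$ by at most $4K_i$. This is the effect of a kick with $|\varepsilon_i|\le CK_i/H(\tau_i)$, which completes the induction.

Part 1 follows because $|\tau'_i/\tau_i-1|\le C\rho$, and $|y|$ reaches half of each gap.

For $\Theta=1$, we have $H\equiv1$ and the gaps are bounded below. Only a bounded number of zeros are then needed to pass time $\Lambda$. The same induction applies to these zeros when $\rho$ is small in terms of $\Lambda$, and the total length of their intervals $J_i$ tends to zero with $\rho$. ■
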